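\documentclass{article}

\usepackage{cmll}
\usepackage{xspace}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\lolli}{\multimap}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ILL}{\ensuremath{\mathsf{ILL}}\xspace}
\newcommand{\MILL}{\ensuremath{\mathsf{MILL}}\xspace}
\newcommand{\CK}{\ensuremath{\mathsf{MILL_{CK}}}\xspace}
\newcommand{\MC}{\ensuremath{\mathsf{MILL_{MC}}}\xspace}
\newcommand{\RSBIAT}{\ensuremath{\mathsf{RSBIAT}}\xspace}
\newcommand{\RK}{\ensuremath{\mathsf{RSBIAT_K}}\xspace}
\newcommand{\SRSBIAT}{\ensuremath{\mathsf{SRSBIAT}}\xspace}
\newcommand{\Ct}{\ensuremath{\mathrm{C}_\otimes}\xspace}
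\newcommand{\Cw}{\ensuremath{\mathrm{C}_{\with}}\xspace}
\newcommand{\Mt}{\ensuremath{\mathrm{M}_\otimes}\xspace}
\newcommand{\prog}{\ensuremath{\mathsf{P}}\xspace}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\D}{\mathbb{D}}

\begin{document}

\title{Non-normal Linear Logic with axioms K and C\\ is undecidable and incomplete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article shows that textbook modal axioms can make a
resource-conscious logic both undecidable and incomplete. We start
from the minimal non-normal modal Linear Logic of Porello and
Troquard, which has no exponentials, no contraction and no
disjunction. We add axiom K and the agglomeration axiom C, the latter
for both conjunctions. We prove that the resulting logic is
undecidable, and that it is not complete for any class of
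neighbourhood frames, or even of complete algebras. Further axioms
cannot repair this: the formulas valid in its frames are not
recursively enumerable. The same holds for the resource-sensitive
logic of bringing-it-about extended with K alone. Over classical logic,
a theorem of Lewis guarantees decidability and completeness for every
finite set of axioms without nested modalities. Both guarantees thus
fail in Linear Logic, already for K and C. We then extend
undecidability and incompleteness to partially commutative and to
classical multiplicative additive Linear Logic. Finally, we obtain them
for a second intuitionistic system, with a multiplicative axiom M and
an additive axiom C.
\end{abstract}

\section{Introduction}

Non-normal modal logic lets one choose the principles of a modality
one at a time. One starts from the rule of equivalents and adds the
axioms that suit the intended reading, be it agency, obligation or
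belief~\cite{chellas}. Over classical logic, this practice is protected
by a general theorem. Call an axiom \emph{non-iterative} when no
modality in it lies in the scope of another. Lewis~\cite{lewis} proved
that a logic given by finitely many non-iterative axioms is complete
for its neighbourhood frames, has the finite model property, and is
decidable. Strong completeness holds as well~\cite{surendonk,forster}.
The case of the logic ECK, which has axiom K and agglomeration but no
necessitation, is studied in detail in~\cite{vandeputte}.

Porello and Troquard~\cite{pt} brought this practice to Linear
Logic~\cite{girard}, in order to reason about agents who produce and
consume resources. They defined a minimal system \MILL, proved it
complete for a neighbourhood semantics, and placed it in PSPACE. They
then added the non-iterative principles of bringing-it-about. For the
resulting logic \RSBIAT they again state completeness and a PSPACE
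bound. Related systems have since been applied to collective
attitudes~\cite{porello}, and non-normal modalities have been developed
over intuitionistic logic~\cite{dgo}. The question behind this
programme is how far such results scale up. Can the usual modal
principles be combined as freely over Linear Logic as over classical
logic?

\medskip
We show that they cannot. Read $\Box A$ as ``the agent brings about
$A$''. The logic \RSBIAT has two agglomeration principles,
\[
\Box A \otimes \Box B \lolli \Box(A \otimes B)
\qquad\text{and}\qquad
\Box A \with \Box B \lolli \Box(A \with B).
\]
In~\cite{pt} the function of an artefact is represented by an
implication. It is then natural to ask that an agent who brings about a
transformation, and also its input, brings about its output:
\[
\Box(A \lolli B) \otimes \Box A \lolli \Box B .
\]
This is axiom K. Our main result is that \MILL with these three axioms
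is undecidable and incomplete, and that validity in its frames cannot
be recursively axiomatised. The same is true of \RSBIAT with K.

\medskip
The usual causes of such behaviour are absent. Propositional Linear
Logic is undecidable because the exponentials allow
contraction~\cite{lmss}, whereas none of our axioms duplicates a
resource. Undecidability can also come from strengthening the
propositional base, with structural axioms~\cite{stjohn} or with an
intuitionistic implication~\cite{bi}, whereas our logics are
conservative over a decidable base. Classical modal logics that are
neighbourhood incomplete are known since Gerson~\cite{gerson}, but they
need nested modalities. Here neither the axioms nor the formulas of the
reduction nest them.

The cause lies in the rule of equivalents. With this rule, K leads from
$\Box X$ and $\Box p$ to $\Box U$ for \emph{every} solution $U$ of the
equation $X \equiv p \lolli U$. In a Boolean algebra, finitely many
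elements generate a finite subalgebra, and equations with these
coefficients can be solved there if at all. In Linear Logic there is no
such bound. We arrange that a suitable $U$ amounts to an inductive
invariant of a counter machine. A complete algebra has such an
invariant for every infinite run, while a proof can only use an
invariant that is a formula.

The distinction between infinite and circular runs comes from
Kuznetsov's work on commutative action logic~\cite{kuznetsov}, and zero
tests by additive branching come from Lincoln et al.~\cite{lmss}. Those
encodings use the Kleene star and the exponentials respectively. Our
contribution is to get the effect of an iteration from non-iterative
axioms, and to build the frames which show that the iteration cannot be
bypassed.

\medskip\noindent\textbf{Outline.}~
Section~\ref{sec:logics} presents the logics and their models, and
states the main theorem. Section~\ref{sec:machines} associates
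invariants with counter machines. In Section~\ref{sec:encoding} we
define a modal formula for each machine, and show that it holds in the
presence of an invariant. In Section~\ref{sec:counter} we refute it when
the machine halts. Section~\ref{sec:main} concludes the proof and treats
other variants of Linear Logic. Section~\ref{sec:mc} gives the second
example, which does not involve K.

\section{\MILL with K and C, and its models}
\label{sec:logics}

The language is that of~\cite{pt}, over an infinite set of atoms:
\[
A ::= \one \mid p \mid A \otimes A \mid A \with A \mid A \lolli A \mid \Box A .
\]
There is a designated atom $\bot$ with no propositional rule. We treat
it as a constant, whose interpretation is part of a frame or of an
algebra. Table~\ref{tab:mill} recalls the calculus \MILL. Contexts are
finite multisets. Its part without $\Box$ is called \ILL.

\begin{table}[ht]
\small
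\begin{gather*}
\frac{}{A \vdash A}\qquad
\frac{\Gamma \vdash A \quad \Delta, A \vdash C}{\Gamma,\Delta \vdash C}\,\text{cut}\qquad
\frac{\Gamma \vdash C}{\Gamma,\one \vdash C}\qquad
\frac{}{\vdash \one}\\[4pt]
\frac{\Gamma,A,B \vdash C}{\Gamma,A\otimes B \vdash C}\,{\otimes}\text{L}\qquad
\frac{\Gamma \vdash A \quad \Delta \vdash B}{\Gamma,\Delta \vdash A\otimes B}\,{\otimes}\text{R}\\[4pt]
\frac{\Gamma \vdash A \quad \Delta,B \vdash C}{\Gamma,\Delta,A\lolli B \vdash C}\,{\lolli}\text{L}\qquad
\frac{\Gamma,A \vdash B}{\Gamma \vdash A\lolli B}\,{\lolli}\text{R}\\[4pt]
\frac{\Gamma,A_i \vdash C}{\Gamma,A_1\with A_2 \vdash C}\,{\with}\text{L}\qquad
\frac{\Gamma \vdash A \quad \Gamma \vdash B}{\Gamma \vdash A\with B}\,{\with}\text{R}\qquad
\frac{A \vdash B \quad B \vdash A}{\Box A \vdash \Box B}\,\Box\text{(re)}
\end{gather*}
\caption{Sequent calculus \MILL}\label{tab:mill}
\end{table}

\begin{table}[ht]
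\begin{center}
\framebox{\begin{tabular}{ll}
K & $\Box(A \lolli B) \otimes \Box A \lolli \Box B$\\
\Ct & $\Box A \otimes \Box B \lolli \Box(A \otimes B)$\\
\Cw & $\Box A \with \Box B \lolli \Box(A \with B)$\\
T & $\Box A \lolli A$\\
($\sim$nec) & from $\vdash A$ infer $\Box A \vdash \bot$
\end{tabular}}
\end{center}
\caption{Modal principles}\label{tab:axioms}
\end{table}

The logic \CK adds to \MILL all instances of K, \Ct and \Cw from
Table~\ref{tab:axioms}. The logic \RK adds all five principles. It is
\RSBIAT for one agent, extended with K. The cut rule is kept in all
extensions, and we identify a logic with its set of theorems. Both
logics are conservative over \ILL, as one sees by reading every $\Box A$
as the additive unit $\zero$ of Linear Logic.

\medskip\noindent\textbf{Frames.}~
A \emph{Kripke resource frame} $(M,e,\circ,\geq)$ is a commutative
monoid with a pre-order for which $\circ$ is monotone. A set $\cU
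\subseteq M$ is an \emph{up-set} if $m \in \cU$ and $n \geq m$ imply $n
\in \cU$. Formulas denote up-sets, with $\with$ read as intersection and
\begin{align*}
\one &= \{m \mid m \geq e\},\\
\cU \otimes \cW &= \{m \mid m \geq u \circ w \text{ for some } u \in \cU,\ w \in \cW\},\\
\cU \lolli \cW &= \{m \mid m \circ u \in \cW \text{ for all } u \in \cU\}.
\end{align*}
A \emph{modal} frame also has a neighbourhood function $N$, which gives
each world a family of up-sets, with $N(m) \subseteq N(n)$ whenever $n
\geq m$. We put $\Box\cU = \{m \mid \cU \in N(m)\}$. A model adds a
valuation $V$ of the atoms by up-sets, and $||A||$ is the up-set denoted
by $A$. A formula is \emph{valid} in a frame if it holds at $e$ under
every valuation.

\begin{definition}\label{def:agency}
A modal frame is a \emph{CK-frame} if, for all worlds and up-sets:
\begin{enumerate}
\item if $(\cW \lolli \cF) \in N(m)$ and $\cW \in N(n)$, then $\cF \in N(m\circ n)$;
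\item if $\cU \in N(m)$ and $\cW \in N(n)$, then $\cU \otimes \cW \in N(m \circ n)$;
\item if $\cU,\cW \in N(m)$, then $\cU \cap \cW \in N(m)$.
\end{enumerate}
It is an \emph{agency frame} if moreover:
\begin{enumerate}
\setcounter{enumi}{3}
\item if $\cU \in N(m)$, then $m \in \cU$;
\item if $\cU \in N(m)$ and $e \in \cU$, then $m \in ||\bot||$.
\end{enumerate}
\end{definition}

Conditions 1--4 express the validity of K, \Ct, \Cw and T. Conditions
2--5 are those given for \RSBIAT in~\cite{pt}. Thus \CK is sound for
CK-frames and \RK is sound for agency frames.

\medskip\noindent\textbf{Algebras.}~
An \emph{algebra} is a commutative monoid $(\otimes,\one)$ with a
meet-semilattice operation $\with$, an operation $\lolli$ such that $x
\otimes y \leq z$ iff $x \leq y \lolli z$, and an arbitrary unary
operation $\Box$. A formula is valid in it if its value is always above
$\one$. An algebra is \emph{complete} if every subset has a meet. The
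up-sets of a modal frame, ordered by inclusion, form a complete
algebra. Finite algebras are complete too, since $x \lolli x$ is the
greatest element when $x$ is the least. By the Lindenbaum construction,
an axiomatic extension of \MILL proves exactly the formulas valid in all
algebras that validate its axioms. When a valuation is fixed, we write a
formula for its value.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be a set of formulas that includes \CK and whose members
are valid in all agency frames.
\begin{enumerate}
\item $\Lambda$ is undecidable.
\item If $\Lambda$ is the set of formulas valid in some class of
  complete algebras, in particular in some class of modal frames, then
  $\Lambda$ is $\Pi^0_1$-hard, and so it is not recursively enumerable.
\end{enumerate}
Both lower bounds hold already for formulas without nested modalities.
\end{theorem}

The proof goes as follows. From a counter machine \prog we compute a
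formula $\phi_\prog$ without nested modalities. If \prog runs in a
cycle, then \CK proves $\phi_\prog$. If \prog runs forever, then
$\phi_\prog$ is valid in every complete algebra for \CK
(Proposition~\ref{prop:valid}). If \prog halts, then an agency frame
refutes $\phi_\prog$ (Proposition~\ref{prop:refute}).

\section{Counter machines and invariants}
\label{sec:machines}

A \emph{machine} \prog has two counters and finitely many states, one of
which is the initial state $q_0$. Each state $q$ has at most one
instruction, of one of two kinds, where $i \in \{1,2\}$:
\begin{itemize}
\item $\mathrm{inc}(q,i,q')$: increment counter $i$ and go to $q'$;
\item $\mathrm{dec}(q,i,q',q'')$: if counter $i$ is positive, decrement
  it and go to $q'$; otherwise go to $q''$.
\end{itemize}
The \emph{run} of \prog starts from the configuration $(q_0,0,0)$. The
machine \emph{halts} if the run is finite. It \emph{cycles} if the run
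is infinite but has only finitely many distinct configurations. The
following is standard.

\begin{prop}\label{prop:minsky}
The set of machines that do not halt is $\Pi^0_1$-complete. No decidable
set contains all the machines that cycle and none that halts.
\end{prop}
\begin{proof}
Two-counter machines effectively simulate Turing
machines~\cite{minsky}, which gives the first claim. For the second,
given $n$, build a machine that simulates the $n$th Turing machine on
input $n$, halts if the output is $0$, and forever increments and
decrements a counter if the output is $1$. The sets of $n$ with these
two outputs are recursively inseparable.
\end{proof}

Fix a machine \prog. We use its states as atoms, together with atoms
$c_1,c_2$ and $z_0,z_1,z_2$. Let $E_j = z_j \lolli z_j$, and
\begin{gather*}
C_1 = c_1 \with E_0 \with E_2, \qquad C_2 = c_2 \with E_0 \with E_1,\\
Z = z_1 \with z_2 \with \bigwith_{q \text{ a state}} (E_0 \lolli q).
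\end{gather*}
Let $I$ be the additive conjunction of $E_1$, $E_2$, and the formulas
\[
\begin{array}{ll}
(C_i \lolli q') \lolli q & \text{for each } \mathrm{inc}(q,i,q'),\\[2pt]
(c_i \otimes q') \lolli q \ \text{ and }\ (q'' \with z_i) \lolli q
  & \text{for each } \mathrm{dec}(q,i,q',q'').
\end{array}
\]
A copy of $C_i$ is a unit of counter $i$, a copy of $I$ pays for one
step, and $Z$ allows the computation to be interrupted. Finally, let
\[
S = Z \lolli q_0, \qquad Y = (S \with (I \lolli S)) \lolli S .
\]
In \ILL we have $\vdash Y$ and $I \vdash Y$. Since $\vdash E_0$, we also
have $\vdash S$.

\begin{definition}
Given an algebra and a valuation, an \emph{invariant} is an element $J$
such that $\one \leq J \leq S$ and $J \otimes Y \leq J$.
\end{definition}

\begin{lemma}\label{lem:invariant}
If \prog cycles, every algebra has an invariant under every valuation.
If \prog does not halt, the same is true of every complete algebra.
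\end{lemma}
\begin{proof}
Note that $\one \leq E_j$ and $E_j \otimes E_j \leq E_j$. For a
configuration $x = (q,m_1,m_2)$, with powers taken for $\otimes$, put
\[
Z_x = Z \otimes C_1^{m_1} \otimes C_2^{m_2}, \qquad
Q_x = (Z_x \lolli q) \with E_1 \with E_2 .
\]
We have $Z_x \leq (E_0 \lolli q) \otimes E_0 \leq q$, so $\one \leq Q_x$.

We claim that $I \otimes Q_y \leq Q_x$ when $y$ is the successor of $x$.
Both $I$ and $Q_y$ are below $E_1$ and $E_2$, and hence so is their
product. It remains to see that $I \otimes Q_y \otimes Z_x \leq q$.
\begin{itemize}
\item For an increment, $Z_y = Z_x \otimes C_i$, so $Q_y \otimes Z_x \leq C_i \lolli q'$.
\item For a decrement, $Z_x \leq c_i \otimes Z_y$, so $Q_y \otimes Z_x \leq c_i \otimes q'$.
\item For a test with $m_i = 0$, we have $Z_y = Z_x$, so $Q_y \otimes
  Z_x \leq q''$. Also $Z \leq z_i$, while $Q_y$ and $C_{3-i}$ are below
  $E_i$. So $Q_y \otimes Z_x \leq q'' \with z_i$.
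\end{itemize}
In each case the matching conjunct of $I$ proves the claim.

Let $Q$ be the meet of the $Q_x$ for $x$ in the run. It exists under
either hypothesis. Every configuration of the run has a successor, so $I
\otimes Q \leq Q$. Moreover $\one \leq Q \leq S$. Put $J = (Q \lolli S)
\lolli S$. Then $\one \leq Q \leq J$, and $J \leq S$ because $\one \leq
Q \lolli S$. From $Q \otimes (Q \lolli S) \leq S \with (I \lolli S)$ we
get $Y \otimes (Q \lolli S) \leq Q \lolli S$. Therefore $J \otimes Y
\otimes (Q \lolli S) \leq S$, that is, $J \otimes Y \leq J$.
\end{proof}

\section{The modal encoding and its validity}
\label{sec:encoding}

Take three new atoms $a$, $p$ and $h$, and define
\begin{align*}
H &= a \lolli h, & R &= a \lolli (a \otimes L \otimes S),\\
X &= p \lolli H, & O &= H \with (R \otimes Y),\\
L &= X \otimes p, & B &= h \with (a \otimes L \otimes Y).
\end{align*}
Since $S$ and $Y$ are theorems, $L$ entails $H$, $R$ and $O$ in \ILL.
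The formula associated with \prog is
\[
\phi_\prog \;=\; \Big(\big((\Box X \otimes \Box p \otimes \Box Y) \with \Box O\big)
\otimes \Box a\Big) \lolli \Box B .
\]
The next proof uses K twice. The first use guesses an element between
$L$ and $H$. The second is possible only for an element of the form $a
\lolli F$, and this is what tests the guess.

\begin{prop}\label{prop:valid}
If \prog cycles, then \CK proves $\phi_\prog$. If \prog does not halt,
then $\phi_\prog$ is valid in every complete algebra that validates K,
\Ct and \Cw.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:invariant}, it suffices to show that $\one \leq
\phi_\prog$ in an algebra that validates the three axioms, under a
valuation with an invariant $J$. Put
\[
W = a \lolli (a \otimes L \otimes J), \qquad U = H \with W, \qquad
\Theta = (\Box X \otimes \Box p \otimes \Box Y) \with \Box O .
\]
The properties of $J$ give $L \leq W \leq R$ and $W \otimes Y \leq W$.

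Since $L \leq U \leq H$, we have $X \leq p \lolli L \leq p \lolli U \leq
p \lolli H = X$. So $X = p \lolli U$, and K gives $\Box X \otimes \Box p
\leq \Box U$. By \Ct and \Cw,
\[
\Theta \leq \Box\big((U \otimes Y) \with O\big).
\]
Now $(U \otimes Y) \with O = U$. Indeed, $U$ is below $U \otimes Y$ and
below $O$, because $\one \leq Y$ and $W \leq R$. Conversely, $U \otimes
Y \leq W$ and $O \leq H$. Thus $\Theta \leq \Box U$.

As $U = a \lolli (h \with (a \otimes L \otimes J))$, axiom K gives
\[
\Theta \otimes \Box a \leq \Box\big(h \with (a \otimes L \otimes J)\big).
\]
By \Ct alone we also have $\Theta \otimes \Box a \leq \Box(a \otimes L
\otimes Y)$. Since $Y \leq J \otimes Y \leq J$, the meet of these two
boxed elements is $B$. By \Cw, we conclude that $\Theta \otimes \Box a
\leq \Box B$.
\end{proof}

\begin{remark}
The encoding depends on the absence of necessitation. Together with K,
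necessitation makes $\Box$ monotone. Then $\Box O$ entails $\Box H$,
which with $\Box a$ gives $\Box h$, and $\phi_\prog$ becomes provable
for every machine.
\end{remark}

For the converse direction we will need to recover the run from an
iteration of $Y$. Define
\[
G_0 = L, \qquad G_{n+1} = (G_n \otimes Y) \with H .
\]

\begin{lemma}\label{lem:run}
If \ILL proves $G_n \vdash R$ for all $n$, then \prog does not halt.
\end{lemma}
\begin{proof}
Let $M$ be the free commutative monoid on
$\iota,\gamma_1,\gamma_2,\zeta,\pi,\xi,\delta$, and let $M_0$ be the
submonoid generated by the first four. Put $m \geq n$ when $n$ results
from $m$ by replacing zero or more occurrences of $\delta$ with
$\pi\xi$. This is a Kripke resource frame. Write $\langle k,m_1,m_2
\rangle$ for $\zeta\iota^k\gamma_1^{m_1}\gamma_2^{m_2}$, and define, for
$i \in \{1,2\}$,
\begin{align*}
V(c_i) &= \{\gamma_i\}, \qquad V(z_0) = \{\gamma_1^{m_1}\gamma_2^{m_2} \mid m_1,m_2 \geq 0\},\\
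V(z_i) &= \{\langle k,m_1,m_2\rangle \mid m_i = 0\},\\
V(q) &= \{\langle k,m_1,m_2\rangle \mid \prog \text{ makes at least $k$ steps from } (q,m_1,m_2)\},\\
V(a) &= \{e\}, \qquad V(p) = \{\pi\}, \qquad V(h) = \{\pi\xi\} \cup \delta M_0 .
\end{align*}
These are up-sets, and so is every subset of $M_0$.

Clearly $\gamma_i \in ||C_i||$. Since $e \in V(z_0)$, we have $||E_0||
\subseteq V(z_0)$, and so $\zeta \in ||Z||$. We check that $\iota \in
||I||$. The conjuncts $E_1$ and $E_2$ are immediate. Every other
conjunct has the form $A \lolli q$. Let $w \in ||A||$. According to the
form of $A$, we have $w\gamma_i \in V(q')$, or $w \in \gamma_i V(q')$,
or $w \in V(q'') \cap V(z_i)$. In each case $w = \langle k,m_1,m_2
\rangle$, where $(q,m_1,m_2)$ has a successor from which \prog makes at
least $k$ steps. So $\iota w \in V(q)$, as required. From $I \vdash Y$
and $\zeta \in ||Z||$ we obtain:
\begin{equation}\label{eq:steps}
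\iota \in ||Y||, \text{ and if } \iota^n \in ||S||
\text{ then the run has at least $n$ steps.}
\end{equation}
Also $||S|| \subseteq M_0$, because $\zeta\,||S|| \subseteq V(q_0)$.

Since $V(a) = ||\one||$, we have $||H|| = V(h)$ and $||R|| = ||L \otimes
S||$. Hence $||X|| = \{\xi\}$, $||L|| = \{\pi\xi,\delta\}$, and $||R|| =
\pi\xi\,||S|| \cup \delta\,||S||$. By induction, $\delta\iota^n \in
||G_n||$. If $G_n \vdash R$, then $\delta\iota^n \in ||R||$, and so
$\iota^n \in ||S||$. We conclude by~(\ref{eq:steps}).
\end{proof}

\section{Countermodels for halting machines}
\label{sec:counter}

\begin{prop}\label{prop:refute}
If \prog halts, then some agency frame refutes $\phi_\prog$.
\end{prop}

We assume in this section that \prog halts. The worlds of the frame will
be propositional formulas. For each subset of the four resources $\Box
X$, $\Box p$, $\Box Y$, $\Box a$, we give a family of up-sets that
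bounds what can be brought about from it (Definition~\ref{def:D}). We
show that these families are closed under the axioms
(Lemma~\ref{lem:closure}), and then turn them into a neighbourhood
function. The frame conditions concern all up-sets, so we cannot
restrict attention to those defined by a formula.

\subsection{The frame of formulas}

Extend \ILL with the constant $\zero$ and the axiom $\Gamma,\zero \vdash
A$. In this section and in Section~\ref{sec:mc}, $\vdash$ refers to this
calculus. It is a fragment of intuitionistic Linear Logic and admits cut
elimination~\cite{troelstra}. In particular it is conservative over
\ILL.

Let $M$ be the set of its formulas up to equivalence, with $e = \one$
and $m \circ n = m \otimes n$. Put $m \geq n$ iff $m \vdash n$. Write
$[A] = \{m \mid m \vdash A\}$. The map $A \mapsto [A]$ preserves $\one$,
$\otimes$, $\with$ and $\lolli$. Every non-empty up-set contains
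$\zero$.

Call a formula \emph{negative} if it is an atom, an implication with a
negative consequent, or an additive conjunction of negative formulas.
The formulas $X$ and $Y$ are negative. The next lemma is a simple case
of the permutations behind goal-directed proof search~\cite{hodas}.

\begin{lemma}[Splitting]\label{lem:split}
Let $\Gamma$ consist of negative formulas, or of a single formula $b
\lolli C$ with $b$ an atom. If $\Gamma \vdash A \otimes A'$, then
$\Gamma = \Delta,\Delta'$ with $\Delta \vdash A$ and $\Delta' \vdash A'$.
\end{lemma}
\begin{proof}
Take a cut-free proof. If it ends with $\otimes$R we are done. For
$\Gamma = b \lolli C$, the only other candidate is $\lolli$L, which
would need $\vdash b$. For negative $\Gamma$, the other candidates are
$\with$L and $\lolli$L. The premise that inherits the succedent again
has a negative context. Split it by induction, and apply the rule to the
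part that contains the active formula.
\end{proof}

We refute sequents in the three-element chain $0 < 1 < \top$, where $1$
is the unit, $0$ is absorbing, and $\top \otimes \top = \top$. There $0
\lolli x = x \lolli \top = \top$ for all $x$. The \emph{test} $b \mapsto
v$ is the valuation that gives the atom $b$ the value $v$ and all other
atoms the value $1$. Two tests will be used repeatedly:
\[
\begin{array}{lll}
h \mapsto 0: & H = X = L = R = 0, & Y = p = a = 1;\\
q_0 \mapsto \top: & Y = \top, & H = X = L = p = a = h = 1 .
\end{array}
\]
In particular, neither $H$ nor $X$ nor $R$ is a theorem.

\subsection{What the resources can bring about}

Let $A_1 = X$, $A_2 = p$, $A_3 = Y$ and $A_4 = a$. We write subsets of
$\{1,2,3,4\}$ as words, and put $A_s = \bigotimes_{i \in s} A_i$. Thus
$A_{12} = L$. Let $\bar A_{12} = H$, and $\bar A_s = A_s$ for all other
$s$.

\begin{definition}\label{def:D}
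The families of up-sets $\D_s$ are as follows:
\begin{itemize}
\item $\D_\emptyset$ is empty;
\item $\D_s = \{\cU \mid [A_s] \subseteq \cU \subseteq [\bar A_s]\}$ for
  $s \in \{1,2,3,4,12,13,23\}$;
\item $\D_{123}$ consists of the intersections of finitely many sets, at
  least one, each of which is $[O]$ or $\cU \otimes [Y]$ with $\cU \in
  \D_{12}$;
\item $\D_s = \{\cU \mid A_s \in \cU\}$ for $s \in \{14,24,34,124,134,234\}$;
\item $\D_{1234} = \{\cU \mid A_{1234} \in \cU \text{ or } B \notin \cU\}$.
\end{itemize}
\end{definition}

Each $\D_s$ is closed under binary intersections. The test $q_0 \mapsto
\top$ shows that $A_{1234} \nvdash h$, and therefore
\begin{equation}\label{eq:notB}
[B] \notin \D_{1234}.
\end{equation}

\begin{lemma}\label{lem:closure}
Let $s$ and $t$ be disjoint, $\cU \in \D_s$ and $\cW \in \D_t$. Let $\cF$
be an up-set such that $\cF = \cU \otimes \cW$ or $\cU = \cW \lolli
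\cF$. Then $\cF \in \D_{s \cup t}$.
\end{lemma}
\begin{proof}
Under either hypothesis, $\cU \otimes \cW \subseteq \cF$. The sets $s$
and $t$ are non-empty, and so neither is $1234$. Hence $\cU$ and $\cW$
contain $\zero$, and so does $\cF$. It follows that
\begin{equation}\label{eq:zero}
\text{if } \cU = \cW \lolli \cF \text{ and } \cW \subseteq [A],
\text{ then } (A \lolli \zero) \in \cU .
\end{equation}
Note also that $A_s \in \cU$ unless $s = 123$, and likewise for $t$.

\medskip\noindent
\emph{First case: $4 \in s \cup t$, and neither $s$ nor $t$ is $123$.}
Then $A_{s \cup t} \in \cF$, which suffices.

\medskip\noindent
\emph{Second case: $4 \notin s \cup t$.} Suppose that $\cF = \cU \otimes
\cW$. If $s \cup t$ has two elements, then $\cF = [A_{s \cup t}]$. If $s
\cup t = 123$, then $\cF$ is the product of $[Y]$ with a member of
$\D_{12}$. Either way $\cF \in \D_{s \cup t}$. Now suppose that $\cU =
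\cW \lolli \cF$. We go through all pairs $s,t$, and only the last is
possible.
\begin{itemize}
\item $1 \in t$. Then $s \subseteq 23$, and~(\ref{eq:zero}) gives $\bar
  A_t \lolli \zero \vdash A_s$. Under $h \mapsto 0$ this reads $\top \leq
  1$.
\item $t \in \{3,23\}$. Then $s \subseteq 12$ and $\cW = [A_t]$. Since
  $A_s \otimes A_t \in \cF$, we get $A_t \lolli (A_s \otimes A_t) \vdash
  \bar A_s$. Under $q_0 \mapsto \top$ this reads $\top \leq 1$.
\item $t = 2$ and $s = 3$. By~(\ref{eq:zero}), $p \lolli \zero \vdash
  Y$. The test $p \mapsto 0$ refutes this.
\item $t = 2$ and $s = 13$. Since $A_{123} \in \cF$, we get $p \lolli
  A_{123} \vdash X \otimes Y$. As $X$ is not a theorem,
  Lemma~\ref{lem:split} gives $p \lolli A_{123} \vdash X$. The test $q_0
  \mapsto \top$ refutes this.
\item $t = 2$ and $s = 1$. Then $L \in \cF$. For $m \in \cF$ we have $p
  \lolli m \vdash X$, and so $p \lolli m, p, a \vdash h$. A cut-free
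  proof of this must end with $\lolli$L, with premises $p \vdash p$ and
  $m, a \vdash h$. Hence $m \vdash H$. Thus $[L] \subseteq \cF \subseteq
  [H]$, that is, $\cF \in \D_{12}$.
\end{itemize}

\noindent
\emph{Third case: one of $s,t$ is $123$ and the other is $4$.} One of
$\cU,\cW$ is $[a]$. Call the other $\cG$. If $\cG$ is an intersection in
which $[O]$ is not used, then $A_{123} \in \cG$, so $A_{1234} \in \cF$
and we are done. Otherwise, unfolding $O$, we can write
\[
\cG = [H] \cap \bigcap_{i=0}^{k} \big(\cU_i \otimes [Y]\big),
\]
where $k \geq 0$, $\cU_0 = [R]$, and $\cU_1,\dots,\cU_k \in \D_{12}$.
There are three possibilities.

Suppose that $\cF = \cG \otimes [a]$. Then $\cF \subseteq [H \otimes
a]$. A cut-free proof of $B \vdash H \otimes a$ cannot end with
$\otimes$R, since neither $H$ nor $a$ is a theorem. Nor can it end with
$\with$L: the test $a \mapsto 0$ refutes $h \vdash H \otimes a$, and the
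test $q_0 \mapsto \top$ refutes $a \otimes L \otimes Y \vdash H \otimes
a$. So $B \notin \cF$, and $\cF \in \D_{1234}$.

Suppose that $[a] = \cG \lolli \cF$. By~(\ref{eq:zero}), $H \lolli \zero
\vdash a$, which the test $h \mapsto 0$ refutes.

Suppose finally that $\cG = [a] \lolli \cF$. Each $\cU_i$ contains $L$.
It contains no theorem, because its members entail $R$ or $H$. We claim
that $\cG \subseteq \cU_i$ for every $i$. Let $g \in \cG$ and put $g' =
a \lolli (a \otimes g)$. Then $a \otimes g \in \cF$, so $g' \in \cG$.
Hence $g' \vdash u \otimes Y$ for some $u \in \cU_i$. Since $u$ is not a
theorem, Lemma~\ref{lem:split} gives $g' \vdash u$. As $g \vdash g'$, we
obtain $g \in \cU_i$, which proves the claim.

By the claim, $g \in \cG$ implies $(g \otimes Y) \with H \in \cG$. Also
$L \in \cG$, since $L \vdash H$ and $\vdash Y$. So $G_n \in \cG \subseteq
[R]$ for all $n$. By Lemma~\ref{lem:run}, the machine does not halt,
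contrary to our assumption.
\end{proof}

\subsection{The neighbourhood function}

\begin{proof}[Proof of Proposition~\ref{prop:refute}]
We first choose worlds that stand for the four resources. With new atoms
$f_1,\dots,f_4$, put
\[
T_1 = f_1 \with X, \quad T_2 = f_2 \with p \with (f_3 \lolli p), \quad
T_3 = f_3 \with Y, \quad T_4 = f_4 \with a,
\]
and let $T_s = \bigotimes_{i \in s} T_i$, with $T_\emptyset = \one$.
Each $T_i$ is negative and entails $A_i$. Since $T_2, T_3 \vdash p$, we
have $T_{123} \vdash L$, and so $T_{123} \vdash O$.

Moreover, $T_s \vdash T_t$ only if $s = t$. To see this, take the free
commutative monoid on four generators with the discrete order. Make
$f_i$ true at the $i$th generator only, and all other atoms true
everywhere. Then the conjuncts of $T_i$ other than $f_i$ are true
everywhere. So $T_s$ holds exactly at the product of the generators in
$s$.

On the frame of formulas, let $||\bot|| = M$ and define
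\[
N(m) = \{\cU \text{ an up-set} \mid m \in \cU, \text{ and } \cU \in \D_s
\text{ whenever } T_s \vdash m\}.
\]
If $n \vdash m$, then $N(m) \subseteq N(n)$. Conditions 3, 4 and 5 of
Definition~\ref{def:agency} are immediate. For conditions 1 and 2, let
$\cU \in N(m)$ and $\cW \in N(n)$, and let $\cF = \cU \otimes \cW$ or
$\cU = \cW \lolli \cF$. Then $m \otimes n \in \cF$. Suppose that $T_r
\vdash m \otimes n$. By Lemma~\ref{lem:split}, applied to the formulas
$T_i$ with $i \in r$, the set $r$ is a disjoint union $s \cup t$ with
$T_s \vdash m$ and $T_t \vdash n$. Then $\cU \in \D_s$ and $\cW \in
\D_t$, so $\cF \in \D_r$ by Lemma~\ref{lem:closure}. Hence $\cF \in N(m
\circ n)$, and we have an agency frame.

Let $V(b) = [b]$ for every atom $b$ other than $\bot$. Then $||A|| =
[A]$ for every $\Box$-free subformula $A$ of $\phi_\prog$. By the
properties of the $T_s$, we have $[A_i] \in N(T_i)$ for each $i$, and
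$[O] \in N(T_{123})$. So the antecedent of $\phi_\prog$ holds at
$T_{1234}$. By~(\ref{eq:notB}), $\Box B$ does not hold there. Thus
$\phi_\prog$ fails at $e$.
\end{proof}

\section{Undecidability and incompleteness}
\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The formula $\phi_\prog$ is computable from \prog. By
Propositions~\ref{prop:valid} and~\ref{prop:refute}, the set $\{\prog
\mid \phi_\prog \in \Lambda\}$ contains all machines that cycle and none
that halts. By Proposition~\ref{prop:minsky}, $\Lambda$ is undecidable.

Suppose that $\Lambda$ is the logic of a class of complete algebras.
These algebras validate K, \Ct and \Cw, because $\Lambda$ includes \CK.
By the same two propositions, $\phi_\prog \in \Lambda$ iff \prog does not
halt. So $\Lambda$ is $\Pi^0_1$-hard.
\end{proof}

Since \CK and \RK are recursively enumerable, we obtain:

\begin{corollary}\label{cor:main}
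The logics \CK and \RK are undecidable. Neither is sound and complete
for any class of modal frames or of complete algebras, and neither has
the finite model property. The logic of all CK-frames and the logic of
all agency frames are not recursively axiomatisable.
\end{corollary}

\medskip\noindent\textbf{Other variants of Linear Logic.}~
The countermodels survive the usual changes of language.

\begin{corollary}
Extend \CK or \RK in one of the following ways:
\begin{enumerate}
\item with further modalities that obey the same principles;
\item with the additive disjunction and the additive units;
\item with the non-commutative connectives of \SRSBIAT~\cite{pt}, with
  or without agglomeration for the sequential conjunction;
\item by taking classical multiplicative additive Linear Logic as the
  base.
\end{enumerate}
The resulting logic is undecidable, and it is not sound and complete for
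any class of complete algebras for its language.
\end{corollary}
\begin{proof}
Each extension is recursively enumerable and includes \CK. By the
argument above, it suffices to show that it does not prove $\phi_\prog$
when \prog halts. For 1, give every modality the neighbourhood function
of Section~\ref{sec:counter}. For 2, use union, $\emptyset$ and $M$. For
3, interpret sequential composition by $\circ$ as well.

For 4, let $\mathbf{A}$ be the algebra of up-sets of our frame. We use a
standard way of adding an involution; see~\cite{raftery}. Add a disjoint
copy $\{x' \mid x \in \mathbf{A}\}$ with the reverse order, placed above
$\mathbf{A}$, and add a new least element $o$ and a new greatest element
$o'$. Let $(\cdot)'$ be involutive. For $x,y \in \mathbf{A}$, put $x
\otimes y' = (x \lolli y)'$ and $x' \otimes y' = o'$. Let $o$ absorb all
elements, and let $o'$ absorb all but $o$. With $u \lolli v = (u \otimes
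v')'$, this is a bounded involutive commutative residuated lattice, and
the operations $\one$, $\otimes$, $\with$, $\lolli$ of $\mathbf{A}$ are
unchanged. If $u$ and $u \lolli v$ are in $\mathbf{A}$, then so is $v$.
Put $\Box u = o$ for $u \notin \mathbf{A}$. Each instance of a principle
in Table~\ref{tab:axioms} then either has antecedent $o$ or is an
instance in $\mathbf{A}$. So the principles still hold, and $\phi_\prog$
still fails.
\end{proof}

\section{Replacing K with decomposition}
\label{sec:mc}

Axiom K is not the only way to guess an invariant. The regular modal
logic EMC is axiomatised by agglomeration and its converse,
axiom~M~\cite{chellas}. Read the converse multiplicatively:
\[
\Mt \qquad \Box(A \otimes B) \lolli \Box A \otimes \Box B .
\]
Let \MC be \MILL with the two axioms \Mt and \Cw.

\begin{theorem}
\MC is undecidable, and it is not sound and complete for any class of
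complete algebras.
\end{theorem}
\begin{proof}
Let $E = p \lolli p$ and $Y' = Y \with E$. Put
\begin{align*}
\Theta &= \big(\Box E \otimes (\Box E \lolli \one)\big) \with \Box(S \with p),\\
\psi_\prog &= \big(\Theta \otimes (\Box Y' \lolli \one)\big) \lolli \Box(\one \with p).
\end{align*}
We show that $\psi_\prog$ holds in an algebra for \MC whenever there is
an invariant, and that it is not provable when \prog halts. The theorem
then follows from Lemma~\ref{lem:invariant} as in
Section~\ref{sec:main}.

\medskip\noindent
\emph{Validity.} If $\one \leq U \leq E$, then $E = U \otimes E$, and so
$\Theta \leq \Box U$ by \Mt. Let $J$ be an invariant and $G = J \with E
\with p$. Taking $U = J \with E$ and using \Cw, we get $\Theta \leq \Box
G$. Since $G = G \otimes Y'$, axiom \Mt gives $\Theta \otimes (\Box Y'
\lolli \one) \leq \Box G$. Taking $U = Y' = \one \otimes Y'$, we get
likewise $\Theta \otimes (\Box Y' \lolli \one) \leq \Box\one$. As $G
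\with \one = \one \with p$, we conclude by \Cw.

\medskip\noindent
\emph{Refutation.} Let \prog halt. Call a $\Box$-free formula $d$
\emph{large} if $Y' \vdash d$. Large formulas are theorems. Call $u$
\emph{middle} if $\one \with p \vdash u$ and $u \vdash S \with p$. Middle
formulas are not theorems. Call $u$ \emph{good} if it is middle and is
not equivalent to any $w \otimes d$ with $d$ large. We note that $p
\nvdash S$, by the test $p \mapsto \top$, and establish three facts.

(i) \emph{If $u$ is middle and equivalent to $w \otimes d$ with $d$
large, then $\nvdash w$ and $u \nvdash w$.} If $w$ were a theorem, so
would be $u$. If $u \vdash w$, then $u \otimes Y' \vdash u$, and so
$(\one \with p) \otimes (Y')^n \vdash S$ for all $n$. Take the model of
Lemma~\ref{lem:run}, with $p$ now true everywhere. There $\iota \in
||Y'||$, so $\iota^n \in ||S||$ for all $n$. This
contradicts~(\ref{eq:steps}).

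(ii) \emph{A middle formula $u_1 \with u_2$ is good if each $u_j$ is good
or does not entail $S \with p$.} Suppose it is equivalent to $w \otimes
d$ with $d$ large. By~(i), a cut-free proof of $u_1 \with u_2 \vdash w
\otimes d$ must end with $\with$L. Then some $u_j$ is equivalent to $w
\otimes d$, so it entails $S \with p$ and is not good. This
proves~(ii). In particular $S \with p$ and $\one \with p$ are good, and
so is the additive conjunction of a good formula with a good formula or
with a theorem.

(iii) \emph{If $u \otimes u'$ is good, then one factor is good and the
other is a theorem that is not large.} A cut-free proof of $\one \with p
\vdash u \otimes u'$ must end with $\otimes$R, since $\one \nvdash p$ and
$p \nvdash S$. Say $\vdash u'$ and $\one \with p \vdash u$. Then $u
\vdash u \otimes u'$, so $u$ is middle. If $u'$ were large, or if $u$ had
a large factor, then $u \otimes u'$ would have one.

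Now take the six-element Kripke resource frame
\[
\omega \geq \nu \geq \nu\beta \geq \alpha \geq e \geq \beta,
\]
where $\beta^2 = \beta$, $\alpha^2 = \alpha\beta = \alpha$, $\nu^2 =
\nu\alpha = \omega$, and $\omega$ is absorbing. Write ${\uparrow}m$ for
$\{n \mid n \geq m\}$. Define a map $f$ from formulas to up-sets of this
frame:
\[
f(u) = \begin{cases}
{\uparrow}\alpha & \text{if $u$ is large,}\\
{\uparrow}e & \text{if $u$ is a theorem that is not large,}\\
{\uparrow}\nu & \text{if $u$ is good,}\\
\emptyset & \text{otherwise.}
\end{cases}
\]
We have $f(u) \cap f(u') \subseteq f(u \with u')$. This is clear for two
theorems, and the other non-trivial cases follow from~(ii). We also have
$f(u \otimes u') \subseteq f(u) \otimes f(u')$. For a good product this
is~(iii). If the product is a theorem, then by Lemma~\ref{lem:split} both
factors are theorems, and the product is large iff some factor is. The
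inclusion then follows from $\alpha^2 = \alpha$.

Form the direct product of the Lindenbaum algebra of \ILL with $\zero$
and the algebra of up-sets of this frame, and put $\Box(u,\cU) =
(\zero,f(u))$. The two inclusions say that \Cw and \Mt are valid.
Interpret each atom by itself in the first coordinate, and arbitrarily
in the second. In the second coordinate, $\Box E$ and $\Box Y'$ denote
${\uparrow}\alpha$, and ${\uparrow}\alpha \lolli \one$ is the whole
frame. Both $\Box(S \with p)$ and $\Box(\one \with p)$ denote
${\uparrow}\nu$. So $\Theta$ holds at $\nu$, and the antecedent of
$\psi_\prog$ holds at $\nu\beta$. Its consequent does not hold there.
\end{proof}

\section{Conclusion}

Over classical logic, finitely many non-iterative axioms always give a
decidable and complete modal logic. We have shown that over Linear
Logic, axiom K with the two forms of agglomeration gives an undecidable
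and incomplete one, and that validity in its frames has no recursive
axiomatisation. For resource-sensitive agency, this means that \RSBIAT
with axiom K has neither a decision procedure nor a complete
neighbourhood semantics. The axioms \Mt and \Cw give a second
undecidable and incomplete logic.

Several questions remain open. Our proof for \CK uses all three axioms,
and we do not know whether K alone, or K with only one form of
agglomeration, yields a decidable logic. The formula $\phi_\prog$ also
places the theorem $Y$ under a modality. For this reason the argument
does not apply to affine logic, where all theorems are equivalent to
$\one$, nor to the variant of \RK in which $\bot$ entails every
formula. Finally, one would like a syntactic condition on non-iterative
axioms under which Lewis's theorem does hold for Linear Logic.

\end{document}
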